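# BAYES MINIMAX ESTIMATORS FROM POSTERIOR MODES

Claude

*Autonomous unpublished manuscript*

The mean of a $k$-variate normal distribution with identity covariance is estimated under quadratic loss. We show that, for an upper semicontinuous prior density, if the posterior mode satisfies Stein's differential inequality, then so does the posterior mean, which is therefore minimax. No symmetry or mixture form is assumed, and the prior may be proper when $k\ge5$. The priors concerned are parametrized explicitly by a convex cone of superharmonic functions. They reproduce the marginal density of every Bayes minimax estimator up to a factor depending only on $k$. Examples include priors with arbitrarily placed shrinkage targets. We also determine exactly which elliptical Student-$t$ priors are minimax at some scale.

*Key words and phrases.* Brascamp–Lieb inequality, minimaxity, multiple shrinkage, posterior mode, proper Bayes, superharmonic functions.

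## 1. Introduction.

Let $X\sim\mathcal N_k(\theta,I)$ with $k\ge3$. Stein [18] showed that, subject to integrability, an estimator $x+\gamma(x)$ is minimax under quadratic loss when

$$2\operatorname{div}\gamma+\|\gamma\|^2\le0.\tag{1}$$

For the Bayes estimator of a prior $\pi$ with marginal density $m$, (1) says that $\sqrt m$ is superharmonic. This is a condition on an integral, and one would rather check a condition on $\pi$ itself. Superharmonicity of $\pi$ is such a condition, since it passes to $m$. However, Fourdrinier, Strawderman and Wells [8] showed that a proper prior never has a superharmonic marginal. They reached proper priors, including spherical Student-$t$ priors, by working with $\sqrt m$ for variance mixtures of normals, where $m$ is a one-dimensional integral.

The other constructions of proper Bayes minimax estimators known to us also depend on a special form of $m$. Variance mixtures are treated in [19], [7], [14] and [15], and general spherical priors in [13]. Berger [2] chooses the prior so that the marginal is elliptical. The method of [9] solves the radial form of (1) and then inverts an integral transform, which requires the solution to be the transform of a positive function. Bhagwat, Strawderman and George [3] recently obtained the first proper versions of the multiple shrinkage estimators of [10]. They use finite mixtures whose variances are inflated in proportion to the squared diameter of the set of targets.

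We ask whether the integration can be avoided altogether. Replace the integral defining $m$ by a supremum:

$$M(x)=\sup_\theta\ \pi(\theta)\,e^{-\|x-\theta\|^2/2}.\tag{2}$$

If $\sqrt M$ is superharmonic, must $\sqrt m$ be superharmonic? The function $M$ plays the same role for the posterior mode as $m$ does for the posterior mean. The question is thus whether (1) passes from the mode to the mean.

We prove that it does, for every upper semicontinuous $\pi$ for which $M$ is finite. Unlike a Gaussian convolution, the map (2) has an explicit inverse which preserves positivity. This gives a general construction: if $u>0$ is superharmonic and $2\log u(x)+\|x\|^2/2$ is convex, then

$$\pi_u(\theta)=\min_x\ u(x)^2\,e^{\|x-\theta\|^2/2}\tag{3}$$

has a minimax Bayes estimator. This prior is proper exactly when $u$ is square integrable.

The proof begins with Stein's identity linking the posterior risk to the unbiased estimator of risk. In [8] that identity is used to exclude proper priors. Here it is combined with the variance inequality of Brascamp and Lieb [4] to produce them. The duality between (2) and (3) is Moreau's [16]. Gribonval [12] showed that a posterior mean is the posterior mode for a different prior, and Darbon and Langlois [6] compare the two estimators through Hamilton–Jacobi equations. To our knowledge, the transfer of (1) under one and the same prior is new.

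Section 2 collects the tools. Section 3 gives a pointwise criterion on the prior, the main theorem and a partial converse. Section 4 contains the examples, two of which show that the criterion can give exact thresholds.

## 2. Marginals and modes.

**2.1. The model.** Write $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. An estimator is minimax when its risk never exceeds $k$. Let $\varphi$ be the density of $Z\sim\mathcal N_k(0,I)$. A possibly improper prior $\pi$ with finite marginal $m=\varphi*\pi$ has Bayes estimator $\delta_\pi(x)=x+\nabla\log m(x)$. We call $\pi$ *minimax* when $\delta_\pi$ is. Posterior expectation is denoted by $E^x$, the Hessian by $\nabla^2$, and inequalities between symmetric matrices are in the positive definite order. Put

$$S\psi=2\Delta\psi+\|\nabla\psi\|^2=4\,\frac{\Delta e^{\psi/2}}{e^{\psi/2}}.$$

Suppose that $\log\pi$ is $L$-Lipschitz. Then so is $\log m$, and the posterior density of $\theta-x$ at $z$ is at most $\varphi(z)e^{L\|z\|}/Ee^{-L\|Z\|}$. Since $\operatorname{Cov}^x(\theta)=I+\nabla^2\log m(x)$, the Hessian of $\log m$ is bounded in terms of $k$ and $L$. Stein's formula therefore applies:

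$$R(\theta,\delta_\pi)=k+E_\theta[S\log m(X)].\tag{4}$$

**2.2. The posterior mode.** Let $\psi$ be locally Lipschitz and $u=e^{\psi/2}$. For a nonnegative, compactly supported Lipschitz function $\chi$,

$$4\int\nabla u\cdot\nabla(\chi/u)=\int\big(2\nabla\psi\cdot\nabla\chi-\chi\|\nabla\psi\|^2\big).$$

The function $\chi/u$ ranges over the same class as $\chi$. Hence $u$ is superharmonic if and only if $S\psi\le0$ in the sense of distributions.

A *posterior mode* at $x$ is a maximizer in (2). The function $\log M(x)+\|x\|^2/2$ is a supremum of affine functions, so it is convex, and any mode is a subgradient of it. If a mode $x+\gamma(x)$ exists for every $x$, it follows that $\log M$ is locally Lipschitz and $\gamma=\nabla\log M$ almost everywhere. Inequality (1) for the mode, read in the sense of distributions, is then the superharmonicity of $\sqrt M$.

**2.3. The posterior risk.** Since $\Delta m/m=\Delta\log m+\|\nabla\log m\|^2$, we have

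$$S\log m(x)=\frac{\Delta m(x)}{m(x)}+\operatorname{tr}\operatorname{Cov}^x(\theta)-k.\tag{5}$$

This is the identity of [18] used in Section 2.2 of [8].

We shall bound the covariance by Theorem 4.1 of [4]. It states that, if $V\in C^2(\mathbb R^k)$, $\nabla^2V>0$ everywhere and $e^{-V}$ is a probability density, then

$$\operatorname{Var}(h)\le E\big[\nabla h^{\mathsf T}(\nabla^2V)^{-1}\nabla h\big]\tag{6}$$

for every $C^1$ function $h$ with finite variance under that density.

## 3. The construction.

Superharmonicity of $\sqrt\pi$ does not by itself imply minimaxity (see Section 4.3). The first theorem supplies a correction term which is enough.

**THEOREM 1.** *Let $\pi=e^f$, where $f\in C^2(\mathbb R^k)$ has bounded first and second derivatives and $H=\nabla^2f<I$ everywhere. Define*

$$Kf=4\,\frac{\Delta\sqrt\pi}{\sqrt\pi}+\operatorname{tr}\big[H^2(I-H)^{-1}\big].\tag{7}$$

*Then $S\log m(x)\le E^x[Kf(\theta)]$ for every $x$. In particular, if $Kf\le0$, then $\sqrt m$ is superharmonic and $\pi$ is minimax.*

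PROOF. As $(I-H)^{-1}=I+H+H^2(I-H)^{-1}$, definition (7) can be written

$$Kf=\|\nabla f\|^2+\operatorname{tr}H+\operatorname{tr}(I-H)^{-1}-k.\tag{8}$$

The prior and its first two derivatives grow at most exponentially. Hence $\Delta m=\varphi*\Delta\pi$, that is,

$$\frac{\Delta m(x)}{m(x)}=E^x\big[\|\nabla f\|^2+\operatorname{tr}H\big].$$

The negative logarithm of the posterior density has Hessian $I-H(\theta)$, whatever the value of $x$. Applying (6) to each coordinate of $\theta$ gives

$$\operatorname{tr}\operatorname{Cov}^x(\theta)\le E^x\big[\operatorname{tr}(I-H)^{-1}\big].$$

Substitute the last two displays in (5) and use (8). Minimaxity follows from (4). $\square$

Let $\mathcal U$ be the set of superharmonic functions $u:\mathbb R^k\to(0,\infty)$ for which $2\log u(x)+\|x\|^2/2$ is convex. Our main result is the following.

**THEOREM 2.** *Let $\pi:\mathbb R^k\to[0,\infty)$ be upper semicontinuous and not identically zero. The following are equivalent.*

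(a) *A posterior mode $x+\gamma(x)$ exists for every $x$, with $\gamma$ weakly differentiable and satisfying (1) almost everywhere.*

(b) *$M$ is finite and $\sqrt M$ is superharmonic.*

(c) *$\pi=\pi_u$, as in (3), for some $u\in\mathcal U$.*

*When they hold, $\sqrt m$ is superharmonic and the posterior mean $\delta_\pi$ is minimax. Moreover $u=\sqrt M$, the mode is $x+2\nabla\log u(x)$, and*

$$e^{-k}u^2\le\pi\le u^2.\tag{9}$$

*Thus $\pi$ is proper if and only if $\int u^2<\infty$, and in that case $\delta_\pi$ is also admissible.*

PROOF. In the first three steps we fix $u\in\mathcal U$ and put $\psi=2\log u$.

*Step 1: smoothing.* The function $\psi$ is locally Lipschitz, and $S\psi\le0$ as a distribution by Section 2.2. Let $\eta_\varepsilon$ be a smooth probability density supported in the ball of radius $\varepsilon<1$, and set $\psi_\varepsilon=(1-\varepsilon)\,\psi*\eta_\varepsilon$. By Jensen's inequality and the convexity assumption,

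$$S\psi_\varepsilon\le(1-\varepsilon)(S\psi)*\eta_\varepsilon\le0,\qquad\nabla^2\psi_\varepsilon\ge-(1-\varepsilon)I.$$

It follows that $\|\nabla\psi_\varepsilon\|^2\le-2\Delta\psi_\varepsilon\le2k$. Also, $I+\nabla^2\psi_\varepsilon$ is positive definite with trace at most $k$, so the Hessians are uniformly bounded. Since $\psi_\varepsilon\to\psi$ locally uniformly, $\psi$ is $\sqrt{2k}$-Lipschitz and has a Lipschitz gradient.

*Step 2: the smooth case.* Define

$$f_\varepsilon(\theta)=\min_x\big\{\psi_\varepsilon(x)+\tfrac12\|x-\theta\|^2\big\}.$$

The map $x\mapsto x+\nabla\psi_\varepsilon(x)$ is the gradient of a smooth strongly convex function, hence a diffeomorphism of $\mathbb R^k$. The minimum is attained at the point $x$ with $\theta=x+\nabla\psi_\varepsilon(x)$. Writing $A=\nabla^2\psi_\varepsilon(x)$ and differentiating, we get

$$\nabla f_\varepsilon(\theta)=\theta-x=\nabla\psi_\varepsilon(x),\qquad\nabla^2f_\varepsilon(\theta)=I-(I+A)^{-1}.$$

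Both are bounded for fixed $\varepsilon$, and the Hessian is less than $I$. By (8),

$$\begin{aligned}Kf_\varepsilon(\theta)&=\|\nabla\psi_\varepsilon(x)\|^2+\operatorname{tr}\big[A(I+A)^{-1}\big]+\operatorname{tr}A\\&=S\psi_\varepsilon(x)-\operatorname{tr}\big[A^2(I+A)^{-1}\big]\le0.\end{aligned}$$

By Theorem 1, the marginal $m_\varepsilon$ of $e^{f_\varepsilon}$ has a superharmonic square root.

*Step 3: passage to the limit.* We have

$$f(\theta):=\log\pi_u(\theta)=\min_z\big\{\psi(\theta+z)+\tfrac12\|z\|^2\big\}.$$

If $\psi$ is $L$-Lipschitz, this minimum is attained with $\|z\|\le2L$, the function $f$ is $L$-Lipschitz, and

$$\psi-L^2/2\le f\le\psi.\tag{10}$$

Taking $L=\sqrt{2k}$ gives (9). The same statements hold for $\psi_\varepsilon$ and $f_\varepsilon$. Hence $f_\varepsilon\to f$ locally uniformly and $f_\varepsilon(\theta)\le C+L\|\theta\|$ with $C$ independent of $\varepsilon$. By dominated convergence, $m_\varepsilon$ tends locally uniformly to $m=\varphi*\pi_u$. Superharmonicity is preserved by such limits. Thus $\sqrt m$ is superharmonic, and $\pi_u$ is minimax by (4).

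*Step 4: the equivalences.* Section 2.2 shows that (a) implies (b).

Assume (c). By (3), $\pi(\theta)e^{-\|x-\theta\|^2/2}\le u(x)^2$. Equality holds exactly when $x$ minimizes the convex function $y\mapsto\psi(y)+\|y-\theta\|^2/2$, that is, when $\theta=x+\nabla\psi(x)$. So $M=u^2$ and the unique mode has $\gamma=\nabla\psi$. This field is Lipschitz by Step 1 and satisfies (1) almost everywhere. Hence (a) holds.

Assume (b). Then $u=\sqrt M$ belongs to $\mathcal U$, and Step 1 applies to $\psi=\log M$. Fix $\theta$ and let $x$ attain the minimum in (3), so that $\theta=x+\nabla\psi(x)$. Since $\pi\le M=e^\psi$ and $\psi$ is Lipschitz, the function maximized in (2) vanishes at infinity. It is upper semicontinuous, so it attains its maximum at some $\theta'$. By the definition of $M$,

$$\psi(y)+\tfrac12\|y-\theta'\|^2\ge\log\pi(\theta')\qquad\forall y\in\mathbb R^k,$$

with equality at $y=x$. Therefore $\theta'=x+\nabla\psi(x)=\theta$ and $\pi(\theta)=\pi_u(\theta)$. This proves (c).

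Finally, if $\pi$ is proper, $\delta_\pi$ has finite Bayes risk and is the unique Bayes estimator, so it is admissible. $\square$

The next corollary makes members of $\mathcal U$ easy to find.

**COROLLARY 1.** *The function $u$ belongs to $\mathcal U$, so that $\pi_u$ is minimax, in each of the following cases, provided that it is finite everywhere:*

(i) *$u(x)=\sum_jw_ju_j(x-y_j)$, a finite or countable sum with $u_j\in\mathcal U$, $w_j>0$ and $y_j\in\mathbb R^k$;*

(ii) *$u(x)=E\,U(x+\sqrt2Z)$, where $U$ is any positive superharmonic function.*

PROOF. Superharmonicity is preserved by sums and averages of translates. The other requirement is that $u(x)e^{\|x\|^2/4}$ be log-convex. This property of $u$ is invariant under translation, and it is preserved by sums, by Hölder's inequality. In case (ii), $u(x)e^{\|x\|^2/4}$ is the Laplace transform of a positive measure. $\square$

At the level of orders of magnitude, the construction misses nothing.

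**THEOREM 3.** *Let $m$ be the marginal density, assumed finite, of any nonzero prior measure whose (generalized) Bayes estimator is minimax. Then there is a $u\in\mathcal U$ such that*

$$e^{-k/2}m\le u^2\le e^{k/2}m\qquad\text{and}\qquad e^{-k}m\le\pi_u\le e^{k/2}m.$$

PROOF. We pass from the estimator to its bias, a device going back at least to [17]. Put $\gamma=\nabla\log m$ and $X=\theta+Z$. Minimaxity gives $E_\theta\|\gamma\|^2\le4k$ and

$$2E_\theta[Z\cdot\gamma(X)]+E_\theta\|\gamma(X)\|^2\le0.\tag{11}$$

The function $\log m(x)+\|x\|^2/2$ is convex, being the logarithm of a Laplace transform. Hence

$$Z\cdot\gamma(\theta)-\tfrac12\|Z\|^2\le\log m(X)-\log m(\theta)\le Z\cdot\gamma(X)+\tfrac12\|Z\|^2.$$

So $\psi(\theta)=E_\theta\log m(X)$ is finite, and $|\psi-\log m|\le k/2$ by (11).

The function $\psi$ is smooth, and $\psi(\theta)+\|\theta\|^2/2$ is convex. Also $\nabla\psi=E_\theta\gamma(X)$ and $\Delta\psi=E_\theta[Z\cdot\gamma(X)]$. Jensen's inequality and (11) give $S\psi\le0$, so $u=e^{\psi/2}\in\mathcal U$. Finally, $\nabla\psi$ is the bias of a minimax estimator, so $\|\nabla\psi\|^2\le k$. Apply (10) with $L=\sqrt k$. $\square$

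Write $p\asymp q$ when $p/q$ is bounded above and below by positive constants.

**COROLLARY 2.** *Let $p>0$ with $\log p$ Lipschitz. There is a minimax prior density $\pi\asymp p$ if and only if there is a superharmonic function $U\asymp\sqrt p$.*

PROOF. Convolving $p$ or $\sqrt p$ with a normal density changes it by a bounded factor. If $\pi\asymp p$ is minimax, then $m\asymp p$, and Theorem 3 provides $U$. Conversely, Corollary 1(ii) turns $U$ into a $u\in\mathcal U$ with $u\asymp\sqrt p$, and $\pi_u\asymp p$ by (9). $\square$

COMMENT 1. Section 5 of [8] discusses the tail rate $\|\theta\|^{4-2k}$ suggested by Brown [5]. By the minimum principle, a positive superharmonic function is at least a positive multiple of $\|x\|^{2-k}$ for $\|x\|\ge1$. Theorem 3 thus gives Brown's rate as a lower bound on every minimax marginal. Corollary 2 identifies all the possible log-Lipschitz profiles, spherical or not.

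COMMENT 2. The minimax priors of Theorems 1 and 2 remain minimax when $X\sim\mathcal N_k(\theta,\sigma^2I)$ with $\sigma\le1$. Rescaling replaces $f(\theta)$ by $f(\sigma\theta)$, and (7) becomes

$$\sigma^2\Big\{Sf+\sum_i\frac{\sigma^2\lambda_i^2}{1-\sigma^2\lambda_i}\Big\},$$

where the $\lambda_i$ are the eigenvalues of $H$. Each summand is nondecreasing in $\sigma^2$, so this expression is nonpositive when $Kf\le0$. The limit in Step 3 is unchanged. Hence the square root of the marginal is superharmonic at every variance $\sigma^2\le1$. By [11], that property also makes the Bayes predictive density of an independent $\mathcal N_k(\theta,vI)$ observation minimax under Kullback–Leibler loss, for every $v>0$.

## 4. Examples.

The first two examples use Theorem 2, and the last two use Theorem 1.

**4.1. A proper prior with a James–Stein mode.** For $0<c\le2(k-2)$, let $u_c=e^{\psi/2}$, where

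$$\psi(x)=\begin{cases}-\|x\|^2/2,&\|x\|^2\le c,\\-\dfrac c2\big\{1+\log(\|x\|^2/c)\big\},&\|x\|^2>c.\end{cases}$$

Then $x+\nabla\psi(x)=(1-c/\|x\|^2)_+\,x$. The radial derivative $(r-c/r)_+$ of $\psi+\|x\|^2/2$ is nonnegative and nondecreasing, so that function is convex. The gradient is Lipschitz, and $S\psi$ equals $\|x\|^2-2k$ inside the ball and $c\{c-2(k-2)\}/\|x\|^2$ outside it. Hence $u_c\in\mathcal U$. Solving $r-c/r=\|\theta\|$ gives

$$\pi_{u_c}(\theta)\propto r^{-c}\exp\Big(\frac{c^2}{2r^2}\Big),\qquad r=\frac{\|\theta\|+\sqrt{\|\theta\|^2+4c}}2.$$

For $k\ge5$ and $k<c\le2(k-2)$ this prior is proper. Its posterior mode is exactly the positive-part James–Stein estimator with constant $c$, and its posterior mean is admissible and minimax. Representations of thresholding rules as modes are known (see [20] and [1]); the conclusion about the mean is what Theorem 2 adds.

**4.2. Arbitrary targets.** Let $k\ge5$ and $k<c\le2(k-2)$. Take any finite or countable set of targets $y_j$ and any summable weights $w_j>0$, and put

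$$u(x)=\sum_jw_j\,u_c(x-y_j).$$

This function is bounded, and it is square integrable by Minkowski's inequality. By Corollary 1, $\pi_u$ is a proper minimax prior. Its mode is the average of the positive-part estimators centered at the $y_j$, with weights $w_ju_c(x-y_j)/u(x)$.

In contrast with [3], nothing is rescaled as the targets separate, and the set of targets may be unbounded. The gain in risk also persists. Fix finitely many weights and let all the other targets recede from $y_1$. Then $u(y_1+\cdot)\to w_1u_c$ locally uniformly. As in Step 3, the recentered marginals and their gradients converge, while $\|\nabla\log m\|\le\sqrt{2k}$. Therefore

$$R(y_1+t,\delta_{\pi_u})\longrightarrow R(t,\delta_{\pi_{u_c}})\qquad\forall t\in\mathbb R^k.$$

The prior is not a linear mixture, however. It is the mode, and not necessarily the mean, that is a convex combination of single-target rules.

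**4.3. Elliptical Student priors.** The Student-$t$ prior with $d>0$ degrees of freedom and positive definite scale matrix $\tau T$ is

$$\pi(\theta)\propto(1+\theta^{\mathsf T}B\theta)^{-a},\qquad a=\frac{k+d}2,\quad B=(d\tau T)^{-1}.$$

**PROPOSITION 1.** *This prior is minimax for some $\tau>0$ if and only if*

$$\frac{\operatorname{tr}T^{-1}}{\lambda_{\max}(T^{-1})}\ge\frac{k+d+4}2.\tag{12}$$

*Under (12), it is minimax whenever*

$$\tau\ge\frac{k+d}{2d}\,\frac{\operatorname{tr}T^{-2}}{\operatorname{tr}T^{-1}}.\tag{13}$$

*When $T=I$ and $d=k-4$, condition (13), which reads $\tau\ge(k-2)/(k-4)$, is also necessary.*

The necessity statements, here and in Section 4.4, rest on an expansion of the risk.

**LEMMA 1.** *For $r\to\infty$, let $\pi=e^f$ be priors depending on $r$, with $f$ smooth and $L$-Lipschitz for a fixed $L$. Suppose that, for each $j\ge1$, the derivatives of $f$ of order $j$ are $O(r^{-j})$ uniformly on the ball of radius $r/2$ about a point $\theta_r$. Then, with $H=\nabla^2f$,*

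$$R(\theta_r,\delta_\pi)-k=\big[Sf+\Delta Sf+\nabla f\cdot\nabla Sf+\operatorname{tr}H^2\big](\theta_r)+O(r^{-6}).$$

PROOF. Take $\theta_r=0$ and $\pi(0)=1$, and let $D^j$ denote any derivative of order $j$. For $\|\theta\|\le r/2$ we have $\pi\asymp1$ and $D^j\pi=O(r^{-j})$. Multiply $\pi$ by $\chi(\theta/r)$, where $\chi$ is a smooth cutoff equal to 1 on the ball of radius $1/3$ and supported in the ball of radius $1/2$. Since $\pi(\theta)\le e^{L\|\theta\|}$, this changes each $D^jm$ on $\|x\|\le r/4$ by less than any power of $1/r$. On that ball, Taylor's formula then gives

$$D^j\big(m-\pi-\tfrac12\Delta\pi\big)=O(r^{-4-j}).$$

Put $h=\Delta\pi/(2\pi)=\frac12(\Delta f+\|\nabla f\|^2)$. It follows that $D^j(\log m-f-h)=O(r^{-4-j})$, and so

$$\begin{aligned}S\log m&=Sf+2\Delta h+2\nabla f\cdot\nabla h+O(r^{-6})\\&=Sf+\tfrac12\Delta Sf+\nabla f\cdot\nabla Sf+\operatorname{tr}H^2+O(r^{-6}).\end{aligned}$$

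The second line uses $\frac12\Delta\|\nabla f\|^2=\operatorname{tr}H^2+\nabla f\cdot\nabla\Delta f$.

Now apply (4). The region $\|x\|>r/4$ is negligible, because $S\log m$ is uniformly bounded. By Taylor's formula, taking the expectation adds $\frac12\Delta Sf(0)+O(r^{-6})$ to the value of the first term at 0, and $O(r^{-6})$ to the others. $\square$

PROOF OF PROPOSITION 1. Let $\beta_1\ge\dots\ge\beta_k$ be the eigenvalues of $B$. Conditions (12) and (13) are, respectively,

$$(a+2)\beta_1\le\operatorname{tr}B\qquad\text{and}\qquad a\operatorname{tr}B^2\le\operatorname{tr}B.$$

Put $w=(1+\theta^{\mathsf T}B\theta)^{-1}$, $v=\sqrt w\,B\theta$ and $C=B-2vv^{\mathsf T}$. The function $f=\log\pi$ has bounded first and second derivatives, and

$$H=-2awC,\qquad Sf=4aw\big\{(a+2)\|v\|^2-\operatorname{tr}B\big\}.\tag{14}$$

Since $v^{\mathsf T}B^{-1}v=1-w$, we have $vv^{\mathsf T}\le(1-w)B$. Consequently

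$$\|v\|^2\le(1-w)\beta_1,\qquad C\ge(2w-1)B,$$

$$\operatorname{tr}C^2=\operatorname{tr}B^2-4v^{\mathsf T}Bv+4\|v\|^4\le\operatorname{tr}B^2.$$

We claim that, if (12) holds and $a\beta_1\le2$, then

$$H\le\tfrac12I\qquad\text{and}\qquad\operatorname{tr}\big[H^2(I-H)^{-1}\big]\le\operatorname{tr}H^2.\tag{15}$$

Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $H$. The second inequality says that $\sum_i\lambda_i^3/(1-\lambda_i)\le0$. Both inequalities are clear if $w\ge1/2$, for then $H\le0$.

Suppose that $w<1/2$, and put $s=2aw\beta_1\le4w$. Then $\lambda_k\le s(1-2w)\le1/2$. Since $(1-2w)^2(1+4w)\le1$,

$$\frac{\lambda_k^3}{1-\lambda_k}\le2s^3(1-2w)^3\le\frac{2s^3}{1+4w}.$$

By interlacing, $s\beta_{i+1}/\beta_1\le-\lambda_i\le s$ for $i<k$. By (12), $\sum_{i\ge2}\beta_i/\beta_1\ge a+1>(k+2)/2$. Hölder's inequality therefore gives

$$-\sum_{i<k}\frac{\lambda_i^3}{1-\lambda_i}\ge\frac{s^3}{1+4w}\cdot\frac{(k+2)^3}{8(k-1)^2}\ge\frac{2s^3}{1+4w}.$$

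The last step is the arithmetic–geometric mean inequality for $(k-1)/2$, $(k-1)/2$ and 3. This proves (15).

Now assume (12) and (13). As $\operatorname{tr}B^2\ge(\operatorname{tr}B)^2/k$, we get $a\operatorname{tr}B\le k$, and so $a\beta_1\le k/(a+2)<2$. By (14) and (15),

$$Kf\le4aw\Big[(1-w)\big\{(a+2)\beta_1-\operatorname{tr}B\big\}+w\big\{a\operatorname{tr}B^2-\operatorname{tr}B\big\}\Big]\le0.$$

Theorem 1 gives minimaxity.

For necessity, apply Lemma 1 at $\theta_r=re$, where $e$ is a unit eigenvector for $\beta_1$. There $w\sim1/(\beta_1r^2)$ and $\|v\|^2=(1-w)\beta_1$, so

$$R(\theta_r,\delta_\pi)-k=4aw\big\{(a+2)\beta_1-\operatorname{tr}B\big\}+O(r^{-4}).$$

If (12) fails, this is positive for large $r$, whatever the value of $\tau$.

Finally, let $T=I$ and $d=k-4$, so that $a=k-2$ and $B=\beta I$. Then $Sf=-4ak\beta w^2$ everywhere, and the two middle terms in Lemma 1 are $O(r^{-6})$. Hence

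$$R(\theta_r,\delta_\pi)-k=4ak\beta w^2(a\beta-1)+O(r^{-6}).$$

Minimaxity forces $a\beta\le1$, which is (13). $\square$

For $T=I$, sufficiency is already contained in [7] and [8], with a better bound on $\tau$ when $d<k-4$. For the Cauchy prior in dimension 5, the computations reported in [8] suggested that $\tau>2$ is needed. Proposition 1 shows that the exact condition is $\tau\ge3$.

COMMENT 3. For $k\ge5$, the correction term in (7) cannot be multiplied by any constant $\kappa\in[0,1)$. Take $T=I$, $d=k-4$ and $1<a\beta\le2$ with $\kappa a\beta\le1$. By (15),

$$Sf+\kappa\operatorname{tr}\big[H^2(I-H)^{-1}\big]\le4ak\beta w^2(\kappa a\beta-1)\le0,$$

yet the prior is not minimax.

**4.4. Adding square roots of Student priors.** For $b>0$ and a finite nonzero measure $\nu$ on $\mathbb R^k$, consider

$$\pi(\theta)=\Big[\int\big(b+\|\theta-y\|^2\big)^{-(k-2)/2}\,d\nu(y)\Big]^2.\tag{16}$$

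For $k\ge5$ this prior is proper, by Minkowski's inequality, and a point mass $\nu$ gives the Student prior with $k-4$ degrees of freedom. No minimization is needed to evaluate (16). The price is a larger scale, which can be found exactly.

**PROPOSITION 2.** *Let $k\ge3$. The prior (16) is minimax for every $\nu$ if and only if $b\ge(k-1)(k-2)$.*

PROOF. Fix $\theta$ and put $n=k-2$, $z=\theta-y$ and $w=(b+\|z\|^2)^{-1}$. Let $\langle\cdot\rangle$ denote the average over $y$ under the probability measure proportional to $w^{n/2}d\nu$. Differentiation of $f=\log\pi$ gives

$$Sf=-4nkb\langle w^2\rangle,\qquad H=-sI+N,\qquad s=2n\langle w\rangle,\tag{17}$$

where

$$N=2nk\langle w^2zz^{\mathsf T}\rangle-2n^2\langle wz\rangle\langle wz\rangle^{\mathsf T}\ge0.$$

Both $\nabla f=-2n\langle wz\rangle$ and $H$ are bounded, uniformly in $\nu$. Put $\xi=b\langle w\rangle\in(0,1]$. Since $w\|z\|^2=1-bw$, Jensen's inequality gives $\operatorname{tr}N\le sk(1-\xi)$.

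Suppose that $b\ge n(k-1)$, so that $s(k-1)\le2\xi$. The eigenvalues of $H$ lie between $-s$ and $\lambda=sk(1-\xi)-s$, and

$$\lambda\le s(k-1)(1-\xi)\le2\xi(1-\xi)\le\tfrac12.$$

The function $\rho(t)=t^2/(1-t)$ is convex for $t<1$. The eigenvalues of $N$ lie in the simplex of nonnegative vectors with sum at most $sk(1-\xi)$. Maximizing over its vertices,

$$\operatorname{tr}\big[H^2(I-H)^{-1}\big]\le(k-1)\rho(-s)+\max\{\rho(-s),\rho(\lambda)\}.$$

We have $\rho\le s^2$ on $[-s,0]$. If $\lambda>0$, then

$$\rho(\lambda)\le\frac{s^2(k-1)^2(1-\xi)^2}{1-2\xi(1-\xi)}\le s^2(k-1)^2.$$

In either case,

$$\operatorname{tr}\big[H^2(I-H)^{-1}\big]\le k(k-1)s^2\le4nkb\langle w\rangle^2\le-Sf.$$

Thus $Kf\le0$, and Theorem 1 applies.

Conversely, let $\nu$ put unit masses at $\pm re$, where $e$ is a unit vector. Apply Lemma 1 with $\theta_r=0$; its derivative bounds follow on rescaling $\theta$ by $r$. By (17), the derivatives of $Sf$ of order $j$ are $O(r^{-4-j})$ on $\|\theta\|\le r/2$, and

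$$Sf(0)=-4nkb\,r^{-4}+O(r^{-6}),\qquad H(0)=2nr^{-2}(k\,ee^{\mathsf T}-I)+O(r^{-4}).$$

Therefore

$$R(0,\delta_\pi)-k=4nk\{n(k-1)-b\}\,r^{-4}+O(r^{-6}).$$

This is positive for large $r$ when $b<n(k-1)$. $\square$

## 5. Concluding remarks.

Theorem 2 can be read as a statement about penalized least squares. If the estimator defined by a lower semicontinuous penalty satisfies (1), then the prior obtained by exponentiating minus the penalty has a minimax posterior mean. Through the cone $\mathcal U$, such priors can be translated and combined freely, as superharmonic priors can, and for $k\ge5$ they can be proper.

The implication from mode to mean cannot be reversed. By (3), every $\pi_u$ has log-concave posteriors. The standard Cauchy prior has a superharmonic $\sqrt m$ for $k\ge7$, by [8]. But (14) shows that the largest eigenvalue of its $H$ reaches $(k+1)/8$, so its posteriors are not log-concave for $k\ge8$. The present class therefore does not contain that of [8], although by Theorem 3 it matches every minimax marginal up to a constant factor.

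Finally, our hypothesis is that the mode satisfies Stein's inequality, which is stronger than its being minimax. We have not settled whether minimaxity of the mode alone is enough.
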